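\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,fullpage}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\Rev}{\mathsf{Rev}}
\newcommand{\LSE}{L_{\mathrm{SE}}}
\newcommand{\mq}{\mathsf{q}}

\title{Gaussians Are Hard for Quantized Diffusion:\\
The Computational Price of Long-Range Transitions}
\author{Claude}
\date{Autonomous unpublished manuscript}

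\begin{document}
\maketitle

\begin{abstract}
Quantized Transition Diffusion (QTD) writes continuous data in binary and
generates it with a bit-flip diffusion. Given an accurate discrete score, it needs
only $O(d\ln^2(d/\epsilon))$ score evaluations. Whether that score can be estimated
as well as the continuous one was left open. Under standard cryptographic
assumptions, we show that it cannot, even for a \emph{single Gaussian}, whose
continuous score is linear. For every $\gamma>0$ we construct an explicit centered
Gaussian on $\R^d$, with unit variances and condition number at most $d^\gamma$, on
which every polynomial-size network has score entropy loss at least $d^{1-\gamma}$,
assuming that learning parity with noise is hard. A constant score already has
loss $\tilde O(d)$. The bound holds for the grids used by QTD, and also when bits
are masked instead of flipped. For uniform diffusion on the quantization levels, we
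prove the same bound for every polynomial-time training algorithm, assuming that
learning with errors is hard, even if the algorithm is given the covariance matrix.
In contrast, masking whole coordinates on the same grid is easy. The main tool is a
Gaussian vector whose noisy binary expansion reveals a hidden number modulo a
chosen period, and almost nothing else about it.
\end{abstract}

\section{Introduction}

Convergence theory for diffusion models counts evaluations of a score that is
assumed to be accurate. Huang et al.~\cite{qtd} showed that changing the forward
process can greatly improve this count. Their method, QTD, quantizes each
coordinate, writes the cell index in binary, and flips the bits independently. A
flip can move a point a long way, and the reverse chain can be simulated exactly.
For smooth sub-Gaussian targets on $\R^d$, this gives total variation (TV) error
$O(\epsilon)$ with $O(d\ln^2(d/\epsilon))$ expected score evaluations.

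Changing the forward process also changes the function that has to be learned. The
conclusion of~\cite{qtd} identifies this as a key limitation: the gain depends on
estimating the discrete score about as accurately as the continuous one, and the two
tasks had not been compared. Chen et al.~\cite{ccdr} have since obtained
polylogarithmic dependence on $1/\epsilon$ from continuous scores, which makes the
comparison more pressing. It also concerns uniform diffusion on quantized values
such as pixel intensities~\cite{d3pm,sedd}.

We show that the discrete task can be intractable on the simplest continuous
targets. For $p_*=\cN(0,\Sigma)$, the score of the Ornstein--Uhlenbeck (OU) process
at time $t$ is
\begin{equation}\label{eq:ou}
x\mapsto-\bigl(e^{-2t}\Sigma+(1-e^{-2t})I\bigr)^{-1}x .
\end{equation}
For a suitable explicit $\Sigma$, any accurate approximation of the QTD score of
the same distribution solves learning parity with noise (LPN). Our contributions are
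the following.

\begin{itemize}[leftmargin=*]
\item We give an explicit Gaussian whose QTD score has no polynomial-size
approximation, unless LPN is easy (Theorem~\ref{thm:main}). The lower bound on the
loss is nearly linear in $d$. It is independent of the architecture, the training
method and the amount of data, and it also holds for masked bits.

\item We give a random Gaussian whose uniform-diffusion score cannot be found in
polynomial time, even from $\Sigma$, unless learning with errors (LWE) is easy
(Theorem~\ref{thm:dense}). Thus both long-range graphs considered in~\cite{qtd},
the hypercube and the complete graph, have hard Gaussian targets.

\item We show that quantization alone is not the cause. If whole coordinates are
masked, Gaussian scores on the same grid are easy to approximate
(Proposition~\ref{prop:easy}).
\end{itemize}

The closest earlier hardness results put the difficulty into a non-Gaussian
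target. Song~\cite{song} shows that continuous scores of Gaussian pancakes with a
secret direction are hard to learn from samples. Gupta et al.~\cite{gupta} build a
one-way function into a multimodal prior that has easy scores and hard posteriors.
Kim et al.~\cite{kim} give distributions with planted constraints for which masked
prediction is hard. Ghio et al.~\cite{ghio} and Bhatt et al.~\cite{bhatt} compare
noising processes on spin glasses and random constraint satisfaction problems, using
statistical physics and experiments. The bounds of Xun and Price~\cite{xun} and of
Chen and Wang~\cite{chenwang} concern the number of score queries, and not the cost
of answering one. To our knowledge, ours are the first superpolynomial lower bounds
for computing a diffusion score of a known Gaussian, or of any known log-concave
target. Empirically, Aharoni and Pfister~\cite{aharoni} find that uniform noise
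performs worse than masking and Gaussian noise on CIFAR-10. Our worst-case results
point in the same direction, although they do not explain that experiment.

\section{Preliminaries}\label{sec:pre}

\noindent\textbf{Problem setup.}
The target is $p_*=\cN(0,\Sigma)$ on $\R^d$, where $\Sigma$ has unit diagonal. A
\emph{grid} divides $[-L,L)$ into $K=2^\kappa$ cells of width $l=2L/K$. Let $Q(x)$
be the left endpoint of the cell containing $x$, or of the nearest cell if
$x\notin[-L,L)$. We apply $Q$ to vectors coordinatewise. The \emph{code} of a grid
point $a$ is the $\kappa$-bit expansion of $(a+L)/l$. The bit with place value
$2^k$ has \emph{weight} $2^kl$. As in~\cite{qtd}, the discrete target $q_*$ is the
law of $Q(X)$ for $X\sim p_*$ conditioned on $[-L,L)^d$. Our lower bounds also hold
without this conditioning.

A grid is \emph{$n$-admissible} if
\begin{equation}\label{eq:grid}
L\ge\sqrt{2\ln(2d)},\qquad l\le 1/d,\qquad \kappa\le n .
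\end{equation}
The first condition gives $\Pr[|X_i|\ge L]\le1/d$. The \emph{QTD grid} of
\cite[Theorem~4.1]{qtd} is
\begin{equation}\label{eq:qtdgrid}
L=\sigma\sqrt{2\ln(2d/\epsilon)},\qquad
l=\frac{\epsilon}{2H\,(L\sqrt d+d+\sqrt{dm_0})},
\end{equation}
with $K$ rounded up to a power of two. For our targets, the moment, smoothness and
tail assumptions [A1]--[A3] of~\cite{qtd} hold with $m_0=d$, any
$H\ge\|\Sigma^{-1}\|$ and any $\sigma^2\ge\|\Sigma\|$. In particular
$H,\sigma\ge1$. If $H,\sigma,1/\epsilon\le\poly(d)$, the QTD grid is $n$-admissible
once $n$ exceeds a constant times $\ln d$.

\medskip\noindent\textbf{Forward processes.}
We consider four continuous-time Markov chains (CTMCs) $(Y_t)$ started from $q_*$,
and write $q_t$ for the law of $Y_t$. In each, the following events occur
independently at rate one.
\begin{itemize}[leftmargin=*,itemsep=0pt]
\item \emph{Bit flipping} (QTD): a bit of a code is flipped.
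\item \emph{Bit masking}: a bit of a code is replaced by an absorbing mask symbol.
\item \emph{Uniform}: a coordinate is replaced by a uniformly random grid point.
\item \emph{Coordinate masking}: a coordinate is replaced by an absorbing mask
symbol.
\end{itemize}

\noindent\textbf{Reverse process.}
Let $R^\to(y',y)$ be the forward rate from $y$ to $y'$. We index time in the forward
direction throughout. The reverse chain jumps from $y$ to $y'\ne y$ at rate
$R^\gets_t(y',y)=R^\to(y,y')\,q_t(y')/q_t(y)$. The ratio $q_t(y')/q_t(y)$ is the
discrete score, and estimating it is equivalent to giving rates $\hat R_t\ge0$. With
$D(a\|b)=a\ln(a/b)-a+b$, the score entropy loss~\cite{sedd} is
\begin{equation}\label{eq:loss}
\LSE(\hat R)=\int_{1/d}^{1}\E\sum_{y'\ne Y_t}
D\bigl(R^\gets_t(y',Y_t)\,\big\|\,\hat R_t(y',Y_t)\bigr)\,\mathrm dt .
\end{equation}
This is the loss of~\cite{qtd} restricted to $[1/d,1]$, an interval contained in the
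one that the QTD sampler uses. The restriction makes our lower bounds stronger.
Assumption [A4] of~\cite{qtd} requires the loss to be $\tilde O(\epsilon^2)$. For
bit flipping and the uniform process, the constant score $1$ has loss at most
$\KL(q_*\|\mathrm{Unif})\le d\ln K$.

\medskip\noindent\textbf{Networks.}
A \emph{network of size $S$} is a Boolean circuit of size $S$ that reads a state and
a finite binary expansion of $t$, and outputs the rates of all possible reverse
jumps. This includes finite-precision feed-forward networks and transformers, up to
a polynomial change in size. Our reductions handle real numbers with polynomially
many bits, and stop Poisson and rejection sampling after polynomially many steps.
This changes probabilities by at most $2^{-d}$, which we omit. Asymptotic notation in
the proofs refers to $n\to\infty$, uniformly in $d$ and in the grid.

\section{Hard Gaussian Targets}\label{sec:construction}

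Our targets are built from a centered Gaussian \emph{block} of dimension
$d_0\le d/2$ with unit variances. The target consists of $J=\lfloor d/d_0\rfloor$
independent copies of the block, padded with independent standard Gaussians. From now
on, $X$ denotes one block, not conditioned on the cube. We write $Y$ for the result
of running the forward process from $Q(X)$ up to a time $t_*$ chosen below. We assume
that $n$ is large, that the grid is $n$-admissible, and that $d\ge n^C$ for a large
absolute constant $C\ge1000$.

\subsection{From Scores to Decoders}

An accurate score allows us to sample the posterior of a block given a noisy
observation. The simulation uses truncated rates, as in~\cite{qtd}.

\begin{lemma}\label{lem:rev}
Consider bit flipping, bit masking or the uniform process, and let
$t_*\in[1/d,1]$. Given $\Sigma$ and a network $\hat R$ of size $S$, there is a
randomized map $\Rev$, computable in time $\poly(d,S)$, such that
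\[
\TV\bigl((Y,\Rev(Y)),\,(Y,Q(X))\bigr)\le
\varepsilon_{\rm rev}:=\sqrt{\LSE(\hat R)/J}+3d_0n/d .
\]
\end{lemma}

The proof is in Appendix~\ref{app:rev}. It remains to design blocks for which $Y$
determines a secret that is hard to compute.

\subsection{Rows That Reveal a Residue}\label{sec:row}

Noise on the bits acts at every scale. We use carries to protect the small scales,
while leaving a large scale ambiguous. Set
\[
N=n^{126},\qquad \Delta=n^{-128},\qquad \tau=\Delta/n,\qquad \chi=(-1,-1,-1,1).
\]
Choose $t_*$ so that each bit is flipped with probability $\eta=n^{-54}$, or is
masked with probability $\eta=n^{-27}$. We have not optimized any exponent.

A \emph{row} has a value $v\in\R$, a control $\zeta\in\R$, offsets $c\in\R^4$ and a
scale $s$ with $s^2\in[1/8,1/2]$. It consists of the $4N$ coordinates
\begin{equation}\label{eq:row}
X_{p,k}=z_p+c_k+\chi_k\zeta+\tau w_{p,k},\qquad
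z_p=\frac vN+s(G_p-\bar G),\qquad p\le N,\ k\le4 .
\end{equation}
Here $G_p$ and $w_{p,k}$ are independent standard Gaussians, and $\bar G$ is the
average of the $G_p$. So the $z_p$ are independent $\cN(0,s^2)$ variables
conditioned to sum to $v$. The four coordinates with the same $p$ form a
\emph{quadruple}.

Let $h\in[1,2)$ be such that $L/h$ is a power of two. Every bit weight then lies in
$h2^{\Z}$, and $L$ is a multiple of $4h$ because $L\ge8$. Define
\[
o=h\cdot\bigl(-\tfrac12,-\tfrac16,\tfrac16,\tfrac12\bigr),\qquad
\omega(\zeta)=\begin{cases}2h,&\zeta>0,\\ h,&\zeta<0.\end{cases}
\]
The next two lemmas say that if $c\approx o$, a noisy row reveals $v$ modulo the
\emph{period} $\omega(\zeta)$ and almost nothing more.

\begin{lemma}[Revealing]\label{lem:reveal}
Let $0<20\Delta_1\le|\zeta|\le1/20$. Let $a,a'\in\R^4$ consist of grid points with
\[
|a_k-z-o_k-\chi_k\zeta|\le\Delta_1,\qquad |a'_k-z'-o_k-\chi_k\zeta|\le\Delta_1
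\qquad(k\le4).
\]
If the codes of $a$ and $a'$ differ in at most four bits in total, then $z'-z$ is
within $20\Delta_1$ of $\omega(\zeta)\Z$.
\end{lemma}

\begin{lemma}[Hiding]\label{lem:hide}
Fix $s$, $c$ and $\zeta$ with $\|c-o\|_\infty\le\Delta$ and
$n^{-6}\le|\zeta|\le1/20$. Let $\mu_v$ be the law at time $t_*$ of the quantized row
with value $v$, under bit flipping or bit masking. If $|v|,|v'|\le n^2$ and
$v'-v\in\omega(\zeta)\Z$, then $\TV(\mu_v,\mu_{v'})=O(n^{-4})$.
\end{lemma}

Both are proved in Appendix~\ref{app:row}. The hiding argument uses an observation
of Cr\'epeau and Kilian~\cite{ck}: a repeated bit is erased when exactly half of its
copies are flipped. It also uses the Bernoulli-part decomposition from local limit
theory~\cite{mcdonald}.

\subsection{Encoding Noisy Parities}\label{sec:block}

Take two rows with opposite controls. One reveals its value modulo $2h$, and the
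other only modulo $h$. This acts as an oblivious transfer whose choice bit is the sign
of the control. We combine such transfers with additive masks, as in secure
computation~\cite{kilian}.

Let $m=n^2$, and let $\varsigma$ be an integer constant, fixed in
Appendix~\ref{app:main}. Draw independently
\[
u_j,\ g_{ij}\sim\cN(0,n^2)\quad(1\le j\le n),\qquad
e_i\sim\cN(0,\varsigma^2),\qquad
\zeta_{ij}\sim\cN(0,n^{-2})\quad(0\le j\le n),
\]
for $1\le i\le m$. Draw $c$ from the standard Gaussian on
$\{c\in\R^4:\sum_kc_k=0\}$, so that each $c_k$ has variance $3/4$. The block has one
row for each $(i,j,b)$ with $0\le j\le n$ and $b\in\{0,1\}$. This row has offsets
$c$, control $(2b-1)\zeta_{ij}$, and value
\begin{equation}\label{eq:values}
v_{ijb}=g_{ij}+b\,u_j\quad(j\ge1),\qquad v_{i0b}=e_i-\sum_{j=1}^ng_{ij}.
\end{equation}
Its scale is the solution of
$\mathrm{Var}(v_{ijb})/N^2+s^2(1-1/N)=1/4-n^{-2}-\tau^2$. This makes every variance
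equal to one, and gives $s^2\in[1/8,1/2]$.

The block is a linear image of independent centered Gaussians. It has at most $4n^3$
rows and dimension $d_0\le n^{130}$. The eigenvalues of its covariance lie in
$[\tau^2,d_0]$. Let $\Sigma_{d,n}$ be the covariance of the resulting target on
$\R^d$. It is rational, is computable in time $\poly(d)$, and does not depend on the
grid.

Put $a_{ij}=\mathbf 1\{\zeta_{ij}>0\}$. Row $(i,j,a_{ij})$ has period $2h$, and
\begin{equation}\label{eq:parity}
\sum_{j=0}^nv_{i,j,a_{ij}}=e_i+\sum_{j=1}^na_{ij}u_j .
\end{equation}
So a noisy block with $c\approx o$ contains $m$ noisy parities of the bits
$\lfloor u_j/h\rfloor\bmod2$. The matrix $(a_{ij})$ is drawn afresh in each sample
and is not part of $\Sigma_{d,n}$. For this reason the lower bound applies to
networks that depend on the target in an arbitrary way.

\subsection{The Complete Graph}\label{sec:dense}

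The uniform process has no carries, so it needs a different block. Here we set
$m=n^2$, $N=n^{10}$, $\Delta=n^{-C_1-12}$ and $\tau=\Delta/n$, where $C_1$ is an
absolute constant. Let $A\in[0,1]^{m\times N}$ have rows $A_i$. For
$z\sim\cN(0,(1-\tau^2)I_N)$, the block consists of $N$ \emph{pairs} and $m$
\emph{measurements}:
\begin{equation}\label{eq:denseblock}
X_{j,k}=z_j+\tau w_{j,k}\quad(j\le N,\ k\le2),\qquad
U_i=\frac{\langle A_i,z\rangle}{\|A_i\|}+\tau w'_i\quad(i\le m).
\end{equation}
Again $w$ and $w'$ are independent standard Gaussians. Let $\Sigma_A$ be the
covariance of the resulting target. It has unit diagonal and eigenvalues in
$[\tau^2,m+3]$. Assume $L\le n^2$, and choose $t_*$ so that each coordinate is
resampled with probability $\eta=10^4Lm\ln n/N$.

When one member of a pair is resampled to a plausible value, the pair does not show
which member is correct. The measurements determine the answer.

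\begin{lemma}\label{lem:densedecode}
For a large enough absolute constant $C_1$, there is a function $\psi$ with the
following property. If $A$ is uniform on $[0,1]^{m\times N}$, then
$\Pr[\|\psi(A,Y)-z\|_\infty<1/8]\ge0.98$.
\end{lemma}

The proof is in Appendix~\ref{app:dense}. There we also show that, under LWE, no
efficient procedure can take the place of $\psi$. For this we use the lossy-matrix
technique of~\cite{gkpv,mp}.

\section{Theoretical Results}

\noindent\textbf{General Assumptions.}
We use two standard hardness assumptions, each for all sufficiently large $n$.
\begin{enumerate}[label=\textbf{[H\arabic*]},leftmargin=*]
\item\label{h1} (LPN~\cite{bfkl}.) Fix any constant $\theta\in(0,1/2)$. An instance
of $\mathrm{LPN}_n$ consists of $n^2$ samples
$(a_i,\ \beta_i=\langle a_i,x\rangle+\nu_i\bmod2)$. Here $x$ and the $a_i$ are
uniform in $\{0,1\}^n$, $\nu_i\sim\mathrm{Bernoulli}(\theta)$, and all are
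independent. No polynomial-size circuit recovers $x$ with probability at least $1/2$.

\item\label{h2} (LWE~\cite{regev}.) Let $\mq$ be the least prime that is at least
$n^{C_1+13}$. An instance of $\mathrm{LWE}_n$ consists of uniform vectors
$r_j\in\Z_\mq^n$ and the numbers
\[
b_{ij}=\langle x_i,r_j\rangle/\mq+\nu_{ij}\bmod1\qquad(i\le n^2,\ j\le n^3).
\]
The secrets $x_i\in\Z_\mq^n$ are uniform, $\nu_{ij}\sim\cN(0,n/\mq^2)$, and all are
independent. No polynomial-size circuit distinguishes such an instance, with advantage
at least $1/3$, from one in which the $b_{ij}$ are independent and uniform on $[0,1)$.
\end{enumerate}
A hybrid argument derives~\ref{h2} from the usual single-secret decision assumption
with polynomial modulus. Our two theorems are unconditional reductions. In both,
$C$ is an absolute constant, $n$ is sufficiently large, and $d\ge n^C$.

\begin{theorem}\label{thm:main}
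The matrix $\Sigma_{d,n}$ has unit diagonal and condition number at most $n^C$.
Quantize $\cN(0,\Sigma_{d,n})$ on any $n$-admissible grid, and use bit flipping or
bit masking. If some network of size $S$ has $\LSE\le d/n^C$, then a circuit of size
$\poly(d,S)$ solves $\mathrm{LPN}_n$ with probability $1-o(1)$.
\end{theorem}

\begin{theorem}\label{thm:dense}
The matrices $\Sigma_A$ have unit diagonal and condition number at most $n^C$. Fix an
$n$-admissible grid with $L\le n^2$, and use the uniform process. Suppose that an
algorithm receives $\Sigma_A$, runs in time $S$, and outputs a network with
$\LSE\le d/n^C$ with probability at least $1/2$ over its coins and a uniform $A$. Then
a circuit of size $\poly(d,S)$ solves $\mathrm{LWE}_n$ with advantage at least $1/3$.
\end{theorem}

The proofs are in Appendices~\ref{app:main} and~\ref{app:dense}. An algorithm that
knows $\Sigma_A$ can draw samples and evaluate the density and all OU scores. So
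Theorem~\ref{thm:dense} also rules out efficient distillation from a perfect
continuous diffusion model.

\begin{corollary}\label{cor:main}
Fix $\gamma\in(0,1)$, let $\epsilon\ge1/\poly(d)$, and use the QTD grid. The
following hold for all sufficiently large $d$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item Under~\ref{h1}, there is an explicit centered Gaussian on $\R^d$, with unit
variances and condition number at most $d^\gamma$, on which every polynomial-size
network has $\LSE\ge d^{1-\gamma}$ for bit flipping and for bit masking.
\item Under~\ref{h2}, there is an efficiently samplable family of such Gaussians on
which every polynomial-time training algorithm for the uniform process has
$\LSE\ge d^{1-\gamma}$ with probability at least $1/2$.
\end{enumerate}
If the corresponding problem needs circuits of size $2^{n^a}$ for some $a\in(0,1)$,
then $d^\gamma$ and $d^{1-\gamma}$ can be replaced by $(\ln d)^{O(1)}$ and
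$d/(\ln d)^{O(1)}$.
\end{corollary}

\begin{proof}
Take $n=\lfloor d^{\gamma/C}\rfloor$, so that $\poly(d)=\poly(n)$. For the last claim
take $n=\lceil(\ln d)^{2/a}\rceil$, so that $2^{n^a}$ exceeds every polynomial in $d$.
In both cases $n/\ln d\to\infty$, and so the QTD grid is $n$-admissible. In~(ii) we
use the constants $\sigma^2=n^2+3$ and $H=\tau^{-2}$. They are valid for the whole
family and give $L\le n^2$.
\end{proof}

Thus the data assumptions [A1]--[A3] of~\cite{qtd} can hold while no polynomial-size
network comes close to satisfying [A4]. The bound on the number of evaluations
in~\cite{qtd} is unaffected, but on these targets it applies only to networks of
superpolynomial size. The next result, proved in Appendix~\ref{app:easy}, shows that
the choice of transitions is responsible. Table~\ref{tab:summary} collects the
comparison.

\begin{proposition}\label{prop:easy}
Let $\Sigma$ have unit diagonal and $\|\Sigma^{-1}\|\le H$. Start coordinate masking
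from $Q(X)$, where $X\sim\cN(0,\Sigma)$. Then rates computable from $\Sigma$ in time
$\poly(d,K)$ have loss at most $Hd^2(l^2+e^{-L^2/2})$, even when the loss is
integrated over $(0,\infty)$. On the QTD grid with $\sigma\ge2$ and $H\le d$, this is
at most $\epsilon^2$.
\end{proposition}

\begin{table}[h]
\centering\small
\caption{Approximating the score of a known Gaussian with condition number at most
$d^\gamma$.}\label{tab:summary}
\begin{tabular}{llll}
\toprule
Forward process & Loss & Applies to & Result\\
\midrule
OU & $0$ & a linear map & Eq.~\eqref{eq:ou}\\
Coordinate masking & $\le\epsilon^2$ & an explicit efficient formula &
Proposition~\ref{prop:easy}\\
Uniform & $\ge d^{1-\gamma}$ & every efficient training algorithm &
Theorem~\ref{thm:dense}, \ref{h2}\\
Bit masking & $\ge d^{1-\gamma}$ & every polynomial-size network &
Theorem~\ref{thm:main}, \ref{h1}\\
Bit flipping (QTD) & $\ge d^{1-\gamma}$ & every polynomial-size network &
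Theorem~\ref{thm:main}, \ref{h1}\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion and Limitation}

Long-range transitions on quantized data can turn a linear score into one that is
cryptographically hard. Under LPN, smoothness, light tails and strong log-concavity
together do not guarantee that the QTD score has a small network. A comparison of
forward processes should therefore account for the cost of each evaluation as well as
their number.

Our bounds concern the training loss, on which the convergence guarantees rest. They
do not exclude a network that has large loss and still produces good samples. They are
asymptotic, the exponents are large, and the difficulty occurs at low noise. The
targets are already standardized coordinatewise, but a full whitening would make any
Gaussian trivial. For the uniform process we rule out efficient training, and leave
open whether small networks exist. We also leave open the cases of bounded condition
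number and of other encodings, such as Gray codes.

\appendix

\section{Notation Summary}

\begin{center}\small
\begin{tabular}{ll}
\toprule
Symbol & Description\\
\midrule
$L,\ l,\ K=2^\kappa,\ Q$ & Half-width of the cube, cell width, number of cells,
quantizer\\
$n,\ d_0,\ J$ & Security parameter, block dimension, number of blocks\\
$X,\ Y,\ \eta$ & A block, its noisy version at time $t_*$, corruption probability\\
$\tau,\ \Delta=n\tau$ & Scale of the smoothing noise, high-probability bound on it\\
$v,\ \zeta,\ c$ & Value, control and offsets of a row, Eq.~\eqref{eq:row}\\
$h,\ o,\ \omega(\zeta)$ & Bit weight in $[1,2)$, ideal offsets, period of a row\\
\bottomrule
\end{tabular}
\end{center}

\section{Technical Lemmas}

\begin{lemma}[Girsanov's formula for CTMCs; see~\cite{chenying}]\label{lem:girsanov}
Let $P$ and $\hat P$ be the path laws of two finite-state CTMCs on a bounded time
interval. Suppose that they have the same initial law and bounded measurable rates
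$R_t$ and $\hat R_t$. Then
\[
\KL(P\|\hat P)=\int\E_P\sum_{y'\ne Y_t}
D\bigl(R_t(y',Y_t)\,\|\,\hat R_t(y',Y_t)\bigr)\,\mathrm dt .
\]
\end{lemma}

\begin{lemma}\label{lem:bin}
Let $M\sim\mathrm{Bin}(N_1,\alpha)$. Then
$\E_M\,\TV\bigl(\mathrm{Bin}(M,\frac12),\,1+\mathrm{Bin}(M,\frac12)\bigr)
\le(N_1\alpha)^{-1/2}$.
\end{lemma}

\begin{proof}
By unimodality, the distance equals the largest atom of $\mathrm{Bin}(M,\frac12)$,
which is at most $(M+1)^{-1/2}$. Now use Jensen's inequality and
$\E[1/(M+1)]\le1/((N_1+1)\alpha)$.
\end{proof}

\section{Proof of Lemma~\ref{lem:rev}}\label{app:rev}

The ratio $q_t(y')/q_t(y)$ is at most the largest corresponding ratio of transition
probabilities from a fixed initial state. Hence each reverse rate is at most
$\coth t$ for bit flipping, $1/(e^t-1)$ for bit masking, and $1/K+1/(e^t-1)$ for the
uniform process. For $t\ge1/d$, all three are at most $2d$. Replace $\hat R$ by
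$\min\{\hat R,2d\}$. This does not increase the loss, because $D(a\|b)$ increases in
$b$ for $b\ge a$.

Conditioning on the cube keeps the blocks independent. So $q_t$ is a product over the
blocks and the padding, and the true rate of a jump within block $j$ depends only on
that block. Let $\mathcal L_j$ be the part of~\eqref{eq:loss} that comes from these
jumps. Then $\sum_j\mathcal L_j\le\LSE(\hat R)$. Define rates $\bar R^j_t$ on block
$j$ by averaging $\hat R_t$ over all other coordinates, drawn from their time-$t$ law.
Since $D(a\|\cdot)$ is convex, $\bar R^j$ has loss at most $\mathcal L_j$.

The map $\Rev$ picks $j$ uniformly and runs the chain with rates $\bar R^j$ from time
$t_*$ down to $1/d$. To do this, it attaches a Poisson clock of rate $2d$ to each
possible jump. When a clock rings at time $t$, it draws the other coordinates afresh
from their time-$t$ law and evaluates the network. It accepts the jump with
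probability $\hat R_t/(2d)$. This produces exactly the rates $\bar R^j$. There are at
most $S$ possible jumps from any state. The other blocks can be sampled by rejection,
since each lies in the cube with probability at least $1-d_0/d$. So the running time
is $\poly(d,S)$.

First let the block be conditioned on the cube. Lemma~\ref{lem:girsanov}, Pinsker's
inequality and Jensen's inequality give
\[
\TV\bigl((Y_{t_*},\Rev(Y_{t_*})),\,(Y_{t_*},Y_{1/d})\bigr)
\le\frac1J\sum_j\sqrt{\mathcal L_j/2}\le\sqrt{\LSE(\hat R)/J}.
\]
Removing the conditioning changes each of the two joint laws by at most $d_0/d$.
Finally, $\Pr[Y_{1/d}\ne Y_0]\le d_0\kappa/d\le d_0n/d$. The triangle inequality
completes the proof. \qed

\section{Proofs of Lemmas~\ref{lem:reveal} and~\ref{lem:hide}}\label{app:row}

\begin{proof}[Proof of Lemma~\ref{lem:reveal}]
There is nothing to prove if $|z'-z|\le20\Delta_1$. By symmetry, assume
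$z'-z>20\Delta_1$. Each difference $a'_k-a_k$ is within $2\Delta_1$ of $z'-z$, and so
exceeds $18\Delta_1$. Thus each of the four codes changes in at least one bit, and
therefore in exactly one. It follows that each $a'_k-a_k$ is a bit weight.

These four weights are within $4\Delta_1$ of each other, whereas two distinct weights
differ by at least the smaller one. So they all equal some $\lambda\in h2^\Z$, with
$\lambda>18\Delta_1$ and $|z'-z-\lambda|\le2\Delta_1$. The bit of weight $\lambda$ is
zero in every $a_k$. That is, the four points $a_k+L$ lie in the arc $[0,\lambda)$ of
the circle $\R/2\lambda\Z$. Any nonempty subset of them therefore leaves a gap longer
than $\lambda$.

Up to a common translation and errors of at most $\Delta_1$, the four points are
\begin{equation}\label{eq:four}
0,\qquad h/3,\qquad 2h/3,\qquad h+2\zeta .
\end{equation}
Suppose $\lambda\le h/2$. Then $h/(2\lambda)$ is one of $1,2,4,\dots$, none of which
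is divisible by three. So the first three points of~\eqref{eq:four} are equally spaced
on the circle. After perturbation, their gaps are at most
$2\lambda/3+2\Delta_1<\lambda$. This is a contradiction.

Suppose $\lambda=h$ and $\zeta>0$. The gaps between the points of~\eqref{eq:four} are
then $h/3$, $h/3$, $h/3+2\zeta$ and $h-2\zeta$. Each is still below $h$ after adding
$2\Delta_1$, which is again a contradiction.

Hence $\lambda\ge\omega(\zeta)$, and so $\lambda\in\omega(\zeta)\Z$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hide}]
Write $\omega=\omega(\zeta)$. We first take the $z_p$ to be independent
$\cN(0,s^2)$ variables, and condition on their sum at the end.

\emph{One quadruple.}
Let $I$ be the interval of all $z$ with
$z+o_1-\zeta\in[|\zeta|/2,\,3|\zeta|/2]$. Suppose $z\in I$ and
$\max_k|\tau w_k|\le\Delta$. Then the four coordinates are within $2\Delta$ of the
points~\eqref{eq:four} translated by $z+o_1-\zeta$. For either sign of $\zeta$, they
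all lie in $(0,\omega)$. Since $L$ is a multiple of $2\omega$, their bits of weight
$\omega$ are $0000$. Replacing $z$ by $z+\omega$ changes these bits to $1111$ and
changes no other bit.

Consider the following special law for $z$, $w$ and the set of corrupted bits. Draw
$z^0$ uniformly from $I$. Draw $w$ conditioned on $\max_k|\tau w_k|\le\Delta$. Draw a
fair bit $\xi$, and set $z=z^0+\omega\xi$. For bit masking, mask exactly the four bits
of weight $\omega$. For bit flipping, flip exactly the first two of them if $\xi=0$,
and exactly the last two if $\xi=1$; the result is $1100$ in both cases. For either
process, the noisy quadruple is a function of $(z^0,w)$ alone.

The set $I\cup(I+\omega)$ lies in $[0,6]$, where the density of $\cN(0,s^2)$ is at
least an absolute constant. The interval $I$ has length at least $n^{-6}$. Each
prescribed set of corrupted bits has true probability at least
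$n^{-108}(1-\eta)^{4\kappa}\ge n^{-108}/2$. So the true law dominates $\alpha$ times
the special law, where $\alpha=c_0n^{-114}$ and $c_0>0$ is absolute. It is therefore a
mixture in which the special law has weight $\alpha$.

\emph{Half of a row.}
Let $V_1$ be the sum of the first $N_1=\lfloor N/2\rfloor$ variables $z_p$, and let
$Y^1$ be their noisy quadruples. Condition on which quadruples use the special law,
and on all variables except their bits $\xi$. Then $Y^1$ is fixed. The sum $V_1$ is a
constant plus $\omega\cdot\mathrm{Bin}(M,\frac12)$, where $M$ is the number of special
quadruples. By Lemma~\ref{lem:bin},
\begin{equation}\label{eq:half}
\TV\bigl((V_1,Y^1),\,(V_1+\omega,Y^1)\bigr)\le(N_1\alpha)^{-1/2}=O(n^{-6}).
\end{equation}

\emph{Conditioning on the sum.}
Let $f^1_x(y_1)$ be the joint density of $(V_1,Y^1)$ at $(x,y_1)$. Define $f^2$ in the
same way for the other half. Let $\varphi_N$ be the density of $\cN(0,Ns^2)$, and put
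$f_v=\varphi_N(v)\mu_v$. The two halves are independent given their sums. So for
every $v$,
\[
f_v(y_1,y_2)=\int f^1_x(y_1)\,f^2_{v-x}(y_2)\,\mathrm dx .
\]
The sum $\sum_{y_2}f^2_x(y_2)$ is a Gaussian density bounded by $O(N^{-1/2})$. With
\eqref{eq:half}, this gives, for every $v$,
\[
\|f_{v+\omega}-f_v\|_1\le O(N^{-1/2})\int\|f^1_{x+\omega}-f^1_x\|_1\,\mathrm dx
=O(N^{-1/2}n^{-6}).
\]
The values $v$ and $v'$ are at most $2n^2$ periods apart. Also
$\varphi_N(v)=\Omega(N^{-1/2})$, because $|v|\le n^2$. Hence
$\TV(\mu_v,\mu_{v'})\le\|f_v-f_{v'}\|_1/\varphi_N(v)=O(n^{-4})$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

The condition number is at most $d_0/\tau^2\le n^{388}$. Let $\cC$ be the event
$\|c-o\|_\infty\le\Delta$, and let $\cC^+$ be the event $\|c-o\|_\infty\le7\Delta$.
The point $o$ lies in a bounded part of the three-dimensional support of $c$. So
\[
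\rho:=\Pr[\cC]=\Theta(n^{-384}),\qquad \Pr[\cC^+]=O(\rho).
\]
We have $J\ge d/(2n^{130})$, $\LSE\le d/n^{1000}$ and $d\ge n^{1000}$.
Lemma~\ref{lem:rev} therefore gives $\varepsilon_{\rm rev}=O(n^{-435})=o(\rho)$.

We now fix $\varsigma$. Let $\phi$ be the density of $\cN(0,\varsigma^2)$ modulo $2h$.
As $\varsigma\to\infty$, it converges to the constant density, uniformly in its
argument and in $h\in[1,2)$. Choose $\varsigma$, depending only on $\theta$, so that
\[
\phi_0(y)=\frac{(1-\theta)\phi(y)-\theta\phi(y+h)}{1-2\theta}
\]
is nonnegative. Then $\phi_0$ is a probability density on $\R/2h\Z$, and
\begin{equation}\label{eq:degrade}
(1-\theta)\phi_0(y)+\theta\phi_0(y+h)=\phi(y).
\end{equation}

\subsection{The Reverse Process Recovers the Secret}

Let $\Xi$ collect all Gaussian variables that define the block. The pair $(\Xi,Y)$
determines which bits were corrupted. Call the pair \emph{regular} if all
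$|\tau w_{p,k}|\le\Delta$, all coordinates of $X$ lie in $[-L,L)$, and more than half
of the quadruples in each row are uncorrupted. By Gaussian tail bounds and Hoeffding's
inequality, regularity fails with probability at most $d_0/d+e^{-\Omega(n)}=o(\rho)$.

Write $a_i=(a_{i1},\dots,a_{in})$. Let
$\mu=\E\cos(\pi e_i/h)=e^{-\pi^2\varsigma^2/(2h^2)}$, which is bounded below by a
positive constant. Call the pair \emph{typical} if the following hold.
\begin{enumerate}[label=(T\arabic*),leftmargin=*]
\item\label{t1} All controls satisfy $n^{-6}\le|\zeta_{ij}|\le1/20$, and all values
satisfy $|v_{ijb}|\le n^2$.
\item\label{t2} No quadruple has more than two flipped bits, or more than four masked
bits.
\item\label{t3} We have $\sum_i\cos(\pi e_i/h)\ge2\mu m/3$. For every nonzero
$k\in\{0,1\}^n$, we have
$\sum_i(-1)^{\langle a_i,k\rangle}\cos(\pi e_i/h)\le\mu m/3$.
\end{enumerate}
Condition~\ref{t1} fails with probability $O(n^3\cdot n^{-5})+e^{-\Omega(n)}$. A given
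quadruple violates~\ref{t2} with probability at most $(4n\eta)^3$ for flipping and
$(4n\eta)^5$ for masking. Both are $O(n^{-130})$, and there are $O(n^{129})$
quadruples. By Hoeffding's inequality, \ref{t3} fails with probability at most
$2^ne^{-\mu^2m/18}$. So the pair is typical with probability $1-o(1)$. Moreover,
typicality is independent of $c$.

\begin{lemma}\label{lem:recover}
There is an estimate $\hat u$, computable in time $\poly(d)$ from $\Rev(Y)$, with the
following property. Conditionally on $\cC$, with probability $1-o(1)$, every
$\hat u_j-u_j$ is within $1/4$ of $2h\Z$.
\end{lemma}

\begin{proof}
Let $\Xi'$ be a conditionally independent copy of $\Xi$ given $Y$, and mark its
variables with primes. Then $(\Xi',Y)$ has the same law as $(\Xi,Y)$. By
Lemma~\ref{lem:rev}, we can couple $\Rev(Y)$ with $\Xi'$, conditionally on $Y$, so
that $\Rev(Y)=Q(X')$ except with probability $o(\rho)$.

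\emph{Offsets and controls.}
Suppose both pairs are regular. Each row then has a quadruple that is uncorrupted in
both. There $Q(X)$ and $Q(X')$ agree. Since $l\le\Delta$, this quadruple of row
$(i,j,b)$ satisfies
\begin{equation}\label{eq:clean}
\bigl|(z_p-z'_p)+(c_k-c'_k)+(2b-1)\chi_k(\zeta_{ij}-\zeta'_{ij})\bigr|\le3\Delta
\qquad(k\le4).
\end{equation}
Adding the expressions for $b=0$ and $b=1$ gives $|B+2(c_k-c'_k)|\le6\Delta$, where
$B$ does not depend on $k$. Averaging over $k$ gives $|B|\le6\Delta$, because $c$ and
$c'$ sum to zero. Hence $\|c-c'\|_\infty\le6\Delta$. Subtracting the cases $k=4$ and
$k=1$ of~\eqref{eq:clean} now gives $|\zeta_{ij}-\zeta'_{ij}|\le9\Delta$.

In particular, if both pairs are regular and $\Xi$ satisfies $\cC$, then $\Xi'$
satisfies $\cC^+$. Recall that typicality is independent of the offsets. So the
probability that $\cC$ holds while one of the pairs is irregular or atypical is at most
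\[
o(\rho)+\Pr[\cC]\cdot o(1)+\Pr[\cC^+]\cdot o(1)=o(\rho).
\]
Conditionally on $\cC$, with probability $1-o(1)$, both pairs are therefore regular
and typical, and $\Rev(Y)=Q(X')$. We assume this from now on.

\emph{Values.}
By~\ref{t2}, the codes of $Q(X)$ and $Q(X')$ differ in at most four bits in each
quadruple. Apply Lemma~\ref{lem:reveal} with $\Delta_1=18\Delta$ and the controls of
$\Xi$, and sum over the quadruples of a row. This shows that $v'_{ijb}-v_{ijb}$ is
within $O(N\Delta)$ of $h\Z$. When $b=a_{ij}$, it is within $O(N\Delta)$ of $2h\Z$.

Since $u_j=v_{1j1}-v_{1j0}$, there is $k\in\Z^n$ with $u'_j-u_j=hk_j+O(N\Delta)$.
The identity~\eqref{eq:parity} holds for any choice of the bits $a_{ij}$. We apply it
to both $\Xi$ and $\Xi'$, with the bits of $\Xi$. It shows that
$e'_i-e_i+h\langle a_i,k\rangle$ is within $O(nN\Delta)=O(1/n)$ of $2h\Z$. Hence
\[
\sum_i\cos(\pi e'_i/h)=\sum_i(-1)^{\langle a_i,k\rangle}\cos(\pi e_i/h)+O(m/n).
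\]
By~\ref{t3} for $\Xi'$, the left side is at least $2\mu m/3$. If some $k_j$ were odd,
\ref{t3} for $\Xi$ would bound the right side by $\mu m/3+O(m/n)$. So every $k_j$ is
even.

\emph{Reading off $u'$.}
In each row of $\Rev(Y)$, add up half of the third coordinate and half of the fourth
coordinate of every quadruple. Since $\chi_3+\chi_4=0$, the result is
$v'_{ijb}+N(c'_3+c'_4)/2+O(N\Delta)$. Let $\hat u_j$ be the result for row $(1,j,1)$
minus the result for row $(1,j,0)$. Then $\hat u_j=u'_j+O(N\Delta)$. As
$N\Delta=n^{-2}$, the lemma follows.
\end{proof}

\subsection{Simulating the Observation from an LPN Instance}

Let $(a_i,\beta_i)_{i\le m}$ be an instance of $\mathrm{LPN}_n$ with secret $x$. The
solver proceeds as follows.
\begin{enumerate}[leftmargin=*]
\item Draw $c$ conditioned on $\cC$, and draw fair bits $a_{i0}$. Draw each
$\zeta_{ij}$ from $\cN(0,n^{-2})$, conditioned on
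$\mathbf 1\{\zeta_{ij}>0\}=a_{ij}$.
\item For $j\ge1$, draw $f_j$ uniformly from $[0,h)$ and each $y_{ij}$ uniformly from
$[0,2h)$. Draw $e^0_i\sim\phi_0$. Set
\begin{align*}
\bar v_{i,j,a_{ij}}&=y_{ij},\qquad
\bar v_{i,j,1-a_{ij}}=y_{ij}+(1-2a_{ij})f_j\qquad(j\ge1),\\
\bar v_{i0b}&=e^0_i+h\beta_i+\sum_{j=1}^n(a_{ij}f_j-y_{ij})\qquad(b=0,1).
\end{align*}
Reduce each $\bar v_{ijb}$ modulo the period of its row.
\item Generate the rows by~\eqref{eq:row} with the values $\bar v_{ijb}$. Quantize
them and apply the forward noise up to time $t_*$. Call the result $\bar Y$.
\item Compute $\hat u$ from $\Rev(\bar Y)$. For each $j$, output the parity of the
integer nearest to $(\hat u_j-f_j)/h$.
\end{enumerate}

For the analysis, define the following elements of $\R/2h\Z$:
\[
\bar u_j=f_j+hx_j,\qquad \bar g_{ij}=y_{ij}-a_{ij}\bar u_j,\qquad
\bar e_i=e^0_i+h\nu_i .
\]
These variables are independent of each other, of $c$, and of the controls. The
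$\bar u_j$ and $\bar g_{ij}$ are uniform. By~\eqref{eq:degrade}, $\bar e_i$ has density
$\phi$. Substituting them into~\eqref{eq:values}, and reducing modulo the period of
each row, gives exactly the numbers $\bar v_{ijb}$.

In the true block, the variables $u_j$ and $g_{ij}$ modulo $2h$ are jointly within
$e^{-\Omega(n^2)}$ of uniform, by the Fourier series of the wrapped Gaussian. Consider
the tuple made of $u\bmod2h$, the offsets, the controls, and the row values modulo
their periods. Its true law given $\cC$ is thus within $o(1)$ of its simulated law.

Given $(u,g,e,\zeta,c)$, the noisy rows are independent. Suppose that $\cC$
and~\ref{t1} hold. By Lemma~\ref{lem:hide}, replacing every row value by its residue
changes the law of $Y$ by at most $4n^3\cdot O(n^{-4})$. Consequently,
\[
\TV\bigl(\mathrm{Law}(u\bmod2h,\,Y\mid\cC),\ \mathrm{Law}(\bar u,\bar Y)\bigr)=o(1).
\]
Lemma~\ref{lem:recover} now shows that, with probability $1-o(1)$, every
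$\hat u_j-f_j-hx_j$ is within $1/4$ of $2h\Z$. In that case the solver outputs $x$. It
runs in time $\poly(d,S)$. Hard-wiring the network, the grid and the best choice of
coins gives the required circuit. \qed

\section{Proofs of Lemma~\ref{lem:densedecode} and
Theorem~\ref{thm:dense}}\label{app:dense}

We use the parameters of Section~\ref{sec:dense}. Write $Y_{j,k}$ and $Y^U_i$ for the
noisy versions of $X_{j,k}$ and $U_i$.

\begin{proof}[Proof of Lemma~\ref{lem:densedecode}]
Let $\mathcal G$ be the event that all smoothing terms $\tau w_{j,k}$ and $\tau w'_i$
are at most $\Delta$ in absolute value, the block lies in the cube, no measurement is
resampled, and no pair has both members resampled. Since $L\le n^2$,
\[
\Pr[\mathcal G^c]\le e^{-\Omega(n)}+d_0/d+m\eta+N\eta^2=o(1).
\]

\emph{A short list.}
Call pair $j$ \emph{discordant} if $|Y_{j,1}-Y_{j,2}|>4\Delta$. A \emph{candidate}
$\tilde z\in\R^N$ takes $\tilde z_j\in\{Y_{j,1},Y_{j,2}\}$ for discordant pairs, and
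$\tilde z_j=Y_{j,1}$ for the others. Give it the weight
\[
W(\tilde z)=\prod_{j\text{ discordant}}
\frac{e^{-|\tilde z_j|}}{e^{-|Y_{j,1}|}+e^{-|Y_{j,2}|}} .
\]
The weights sum to one. On $\mathcal G$, each discordant pair has exactly one
resampled member. Let $z^*$ be the candidate that always takes the other member. Then
$\|z^*-z\|_\infty\le6\Delta$.

Let $Z$ be a uniform grid point, so that $\E e^{-|Z|}=O(1/L)$. Using
$\ln(1+y)\le y$, we get
\[
\E\bigl[-\ln W(z^*)\,\mathbf 1_{\mathcal G}\bigr]
\le2N\eta\;\E e^{|Q(X_{1,1})|}\;\E e^{-|Z|}=O(N\eta/L)=O(m\ln n).
\]
The implied constant is absolute and does not depend on $C_1$. Choose $C_1$ so that the
bound is at most $C_1m\ln n/100$. Form the list of all candidates with
$W\ge n^{-C_1m}$. It has at most $n^{C_1m}$ members. By Markov's inequality, with
probability at least $0.99-o(1)$, the event $\mathcal G$ holds and the list contains
$z^*$.

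\emph{Testing the list.}
Let $\psi$ return any member $\tilde z$ of the list with
$\bigl|\langle A_i,\tilde z\rangle-\|A_i\|Y^U_i\bigr|\le8N\Delta$ for all $i$, and
return zero if there is none. On $\mathcal G$, the candidate $z^*$ passes this test.
Also on $\mathcal G$, every candidate that passes satisfies
\begin{equation}\label{eq:pass}
|\langle A_i,\tilde z-z\rangle|\le10N\Delta\qquad(i\le m).
\end{equation}
The list and $z$ are jointly independent of $A$. Fix a candidate with
$|\tilde z_j-z_j|\ge1/8$ for some $j$. Conditioning on all columns of $A$ except the
$j$th shows that~\eqref{eq:pass} has probability at most $(160N\Delta)^m$. A union
bound over the list gives $n^{C_1m}(160N\Delta)^m=(160/n^2)^m=o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dense}]
The condition number is at most $(m+3)/\tau^2\le n^C$ for large $C$. We describe a
distinguisher for an input $(r_j,b_{ij})$. It generates the noisy pairs first, and
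chooses $A$ afterwards.

\emph{Generating and marking the pairs.}
Draw $z$, $w$ and the set of resampled members of the pairs. If member $(j,k)$ is not
resampled, put $y_{j,k}=z_j$ and $Y_{j,k}=Q(y_{j,k}+\tau w_{j,k})$. If it is resampled,
draw $y_{j,k}$ uniformly from $[-L,L)$. Reduce $y_{j,k}+\tau w_{j,k}$ modulo $2L$ into
$[-L,L)$, and quantize it to get $Y_{j,k}$. This is a uniform grid point, so the noisy
pairs have the correct joint law with $z$.

Let $\varphi$ be the density of $z_j$. Call pair $j$ eligible if exactly one member is
resampled, $y_{j,1}\in[0,1]$, $y_{j,2}\in[2,3]$, and both $|\tau w_{j,k}|\le\Delta$.
\emph{Mark} each eligible pair with probability $\varphi(3)/\varphi(z_j)$. For a marked
pair, write
\[
z_j=y_{j,1}+\xi_j\lambda_j,\qquad \lambda_j=y_{j,2}-y_{j,1}\in[1,3],\qquad
\xi_j\in\{0,1\}.
\]
The marking probability cancels the density of $z_j$. So, given that the pair is
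marked and given $(y_{j,k},w_{j,k})_{k\le2}$, the bit $\xi_j$ is fair. The noisy pair
does not depend on this bit.

Each pair is marked independently, with probability $(1-o(1))\,\eta\,\varphi(3)/L$.
Since $\varphi(3)>0.004$, the set $\cM$ of marked pairs satisfies
$15m\ln n\le|\cM|\le n^3$ with probability $1-o(1)$. If this fails, the distinguisher
rejects. Otherwise, it assigns a different column of its input to each $j\in\cM$, and
we index these columns by $\cM$.

\emph{Choosing the matrix.}
Let $M=n^6$. For $j\in\cM$, draw each $k_{ij}$ uniformly from
$\{0,\dots,\lfloor M\lambda_j\rfloor-1\}$, and set
\[
A_{ij}=\frac{k_{ij}+b_{ij}}{M\lambda_j}\in[0,1].
\]
Draw all other entries uniformly from $[0,1]$. Run the training algorithm on
$\Sigma_A$. Generate the measurements~\eqref{eq:denseblock} and their noisy versions,
which completes $Y$. Let $\hat z$ consist of the first members of the pairs in
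$\Rev(Y)$. Accept if $\|\hat z-z\|_\infty\le1/3$. All of this takes time $\poly(d,S)$.

\emph{Uniform input.}
Given the pairs, each entry in a marked column is uniform on a subinterval of $[0,1]$
of length at least $1-1/M$. Up to a TV error of $mn^3/M=1/n$, the matrix $A$ is
therefore uniform and independent of the pairs. So we may analyze the experiment in
which a uniform $A$ is drawn first, and $(X,Y)$ is then drawn from its block.

By Lemma~\ref{lem:densedecode}, $\psi(A,Y)$ is within $1/8$ of $z$ in the maximum norm,
except with probability $0.02$. So it is within $1/7$ of the first members of the pairs
in $Q(X)$, except with probability $0.02+o(1)$. Training succeeds with probability at
least $1/2$. Conditionally on $A$ and on a successful network, Lemma~\ref{lem:rev}
allows us to replace $Q(X)$ by $\Rev(Y)$ in the last event, at a cost of
$\varepsilon_{\rm rev}=o(1)$. Since $1/8+1/7<1/3$, the distinguisher accepts with
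probability at least $0.46-o(1)$.

\emph{LWE input.}
Condition on $\cM$, on all variables of the unmarked pairs, and on
$(y_{j,k},w_{j,k})$ for the marked pairs. Condition also on the LWE instance with its
secrets and errors, on the $k_{ij}$, on $A$, and on the trained network. Then
$\xi\in\{0,1\}^\cM$ is uniform. With probability $1-o(1)$, all $|\nu_{ij}|\le n/\mq$
and all $\|A_i\|\ge1$, and we assume that this holds.

The observation $Y$ depends on $\xi$ only through the numbers
\[
\langle A_i,z\rangle=\mathrm{const}_i+\frac1M\sum_{j\in\cM}\xi_j(k_{ij}+b_{ij}).
\]
Put $r(\xi)=\sum_j\xi_jr_j\bmod\mq$. There are integers $t_i(\xi)$ with
$|t_i(\xi)|\le4n^9$ such that
\[
\sum_{j\in\cM}\xi_j(k_{ij}+b_{ij})
=t_i(\xi)+\frac{\langle x_i,r(\xi)\rangle\bmod\mq}{\mq}+\sum_{j\in\cM}\xi_j\nu_{ij}.
\]
Dropping the last sum moves the mean of $U$ by at most
$\sqrt m\,n^4/(\mq M)=1/(n\mq)\le\tau/n$ in Euclidean norm. The vector $U$ contains
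independent noise $\cN(0,\tau^2I)$, so this changes the conditional law of $Y$ by at
most $1/n$ in TV.

After this change, $Y$ depends on $\xi$ only through
$(r(\xi),t_1(\xi),\dots,t_m(\xi))$. This tuple takes at most $\mq^n(9n^9)^m$ values,
while $2^{|\cM|}\ge n^{10m}$. So any procedure guesses $\xi$ from $Y$ with probability
at most $\mq^n(9/n)^m+1/n=o(1)$. If the distinguisher accepts, then rounding each
$\hat z_j$ to the nearer of $y_{j,1}$ and $y_{j,2}$ recovers $\xi$, because
$\lambda_j\ge1$. It therefore accepts with probability $o(1)$.

The advantage is at least $0.46-o(1)\ge1/3$.
\end{proof}

\section{Proof of Proposition~\ref{prop:easy}}\label{app:easy}

In this section $X$ is the whole vector. Suppose that $B$ is the set of unmasked
coordinates, and that $i\notin B$. The true reverse rates for coordinate $i$ are
$(e^t-1)^{-1}$ times the conditional law of $Q(X_i)$ given $Q(X_B)$. Let
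$\cN(\mu(x),s^2)$ be the law of $X_i$ given $X_B=x$. Our estimate replaces the true
conditional law by the quantization of $\cN(\mu(Q(X_B)),s^2)$. Computing it requires
solving a linear system and evaluating the Gaussian distribution function $K$ times.

Let $\Lambda$ be the inverse covariance of $(X_i,X_B)$, so that $\|\Lambda\|\le H$. We
have $\mu(x)=-\Lambda_{iB}x/\Lambda_{ii}$ and $s^2=1/\Lambda_{ii}$. Since $\Lambda$ is
positive definite,
\[
\frac{\mu(x)^2}{s^2}=\frac{(\Lambda_{iB}x)^2}{\Lambda_{ii}}
\le x^\top\Lambda_{BB}\,x\le H\|x\|^2 .
\]
The true conditional law is a mixture, over $X_B$ given $Q(X_B)$, of the quantizations
of $\cN(\mu(X_B),s^2)$. By convexity and data processing, its expected KL divergence
from our estimate is at most
\[
\frac H2\,\E\|X-Q(X)\|^2\le Hd\,\bigl(l^2+\E(|X_1|-L)_+^2\bigr)
\le Hd\,\bigl(l^2+e^{-L^2/2}\bigr).
\]
Coordinate $i$ is masked with probability $1-e^{-t}$, and
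$\int_0^\infty(1-e^{-t})(e^t-1)^{-1}\,\mathrm dt=1$. Summing over $i$ gives the first
claim. On the QTD grid with $\sigma\ge2$, we have $l\le\epsilon/(2Hd)$ and
$e^{-L^2/2}\le(\epsilon/(2d))^4$. Since $1\le H\le d$, the second claim follows. \qed

\end{document}
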